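\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SelfPlay}{\ensuremath{\mathtt{SelfPlayFPL}}\xspace}
\newcommand{\Epoch}{\ensuremath{\mathtt{EpochFPL}}\xspace}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Vh}{\widehat{V}}

\title{Optimal Contextual Dueling Bandits with a Classification Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

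\begin{document}
\maketitle

\begin{abstract}
In contextual dueling bandits, a learner sees a context, picks two of $K$ actions, and is told only which of the two won. \citet{dudik15} obtained regret $O(\sqrt{KT\ln(|\Pi|/\delta)})$ against a policy class $\Pi$ by enumerating the class, and regret of order $T^{2/3}$ when $\Pi$ is accessed through a classification oracle. We close this gap in their stochastic model. Our algorithm calls the oracle at most once per round and has regret $O(\sqrt{KT\ln(|\Pi|/\delta)})$ with probability $1-\delta$. It needs no realizability assumption and no access to the context distribution, and the bound hides no logarithmic factors. The same method finds an $\eps$-approximate von Neumann winner from $O(K\ln(|\Pi|/\delta)/\eps^2)$ duels, a factor of $K$ fewer than their oracle-based algorithms. We show that both rates are optimal up to constants when $K\ge64$, $|\Pi|\ge K^3$ and $\delta$ is a small constant.
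\end{abstract}

\noindent{\bf Keywords:} contextual dueling bandits, oracle efficiency, perturbed leader, adaptive data analysis.

\section{Introduction}

People are often better at comparing two options than at scoring one. A search engine, for example, can learn which of two rankings a user prefers without ever measuring the quality of either. The dueling-bandits problem \citep{yue09} models learning from such comparisons. \citet{dudik15} added contexts, so that the learner competes with a large class $\Pi$ of policies mapping contexts to $K$ actions. Because preferences among policies can be cyclic, their target is a \emph{von Neumann winner}: a mixture of policies that no policy in $\Pi$ beats.

Their results leave a choice between statistical and computational efficiency. Write $\Psi=\lceil\ln(|\Pi|/\delta)\rceil$, where $\delta$ is the failure probability. Their algorithm $\mathtt{SparringEXP4.P}$ has regret $O(\sqrt{KT\Psi})$ over $T$ rounds, but keeps a weight for every policy. Their main algorithms, $\mathtt{SparringFPL}$ and $\mathtt{ProjectedGD}$, touch $\Pi$ only through a cost-sensitive classification oracle. These have regret $O(K^{2/3}T^{2/3}\Psi^{1/3})$, and use $O(K^2\Psi/\eps^2)$ duels to find an $\eps$-approximate winner.

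For ordinary stochastic contextual bandits, the corresponding gap was closed by \citet{dudik11} and \citet{agarwal14}. Duels are harder because the reward of an action depends on its opponent, which the learner keeps changing. Each side of the duel therefore faces adaptive rewards even when Nature is i.i.d. \citet{saha22} gave evidence that the techniques for ordinary contextual bandits do not carry over.

\xhdr{Contributions.}
We show that oracle efficiency costs only a constant factor, with the same model, oracle and definition of regret as \citet{dudik15}. The guarantees are stated in Section~\ref{sec:scenarios}: regret $O(\sqrt{KT\Psi})$ with at most $T$ oracle calls, and an $\eps$-approximate winner from $O(K\Psi/\eps^2)$ duels and as many calls. We also prove matching lower bounds for i.i.d.\ data.

The basic procedure, in Section~\ref{sec:selfplay}, is Follow-the-Perturbed-Leader \citep{kalai05}. Its perturbation consists of fictitious losses on a random subsample of a pool of earlier contexts. The main obstacle is that the pool is reused in every round, so the learner's state comes to depend on it. In Section~\ref{sec:pool} we identify one quantity that bounds both the instability of the leader and the information that leaks about the pool. Little leakage in turn keeps this quantity small, and the two bounds can be solved together with no logarithmic loss. Section~\ref{sec:epochs} chains runs of the procedure into an online algorithm.

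Our results concern i.i.d.\ data, as do the oracle-based results that they improve. They do not extend the guarantee of $\mathtt{SparringEXP4.P}$ for adversarial data. The constants are large and have not been optimized.

\xhdr{Other related work.}
\citet{saha22} obtained optimal $\sqrt T$ regret efficiently under \emph{realizability}, meaning that the expected preference matrix, as a function of the context, lies in a known class with an online regression oracle. \citet{saha25} work with offline regression oracles. These papers control a stronger notion of regret, but they rely on a model of the preferences, and we have none.

The closest results without such a model concern i.i.d.\ contexts with adversarial losses, since two algorithms for that problem can be played against each other \citep{freund99,ailon14}. Following \citet{rakhlin16} and \citet{syrgkanis16}, \citet{banihashem26} recently obtained expected bandit regret $O(\sqrt{KT\ln|\Pi|}\,\ln(KT))$ against losses fixed in advance. In every round their algorithm makes polynomially many oracle calls and draws polynomially many fresh contexts from a sampler, which the present model does not provide. Even granting a sampler and an extension to duels, our bound is smaller by the factor $\ln(KT)$, holds with high probability, and takes one call per round.

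Without a sampler, the best oracle-efficient bound we know for that bandit problem is $\widetilde O(K^{2/3}T^{2/3}\ln^{1/3}|\Pi|)$, due to \citet{buzaglo26}. With full information, they and \citet{voitovych26} obtain $\widetilde O(\sqrt T)$ regret by placing Gaussian perturbations on past contexts; see also \citet{wu24} and \citet{okoroafor26}. Our analysis shares its outline with that of \citet{buzaglo26}, who also bound instability on the sample and then change measure so that part of the sample acts as a holdout. They use a union bound over disagreement sets, which allows arbitrary adaptive losses but costs logarithmic factors. We instead bound how much the duels reveal about the pool.

Several other ingredients have precedents. Fictitious examples were used as perturbations by \citet{kakade05} and \citet{haghtalab22}. That limited leakage preserves generalization is a theme of adaptive data analysis \citep{dwork15}, where \citet{blanc25} showed the power of subsampling. Validation on the points left out of a subsample is the out-of-bag method of \citet{breiman96}. The trade-off between variance and suboptimality that we maintain across epochs is modeled on \citet{agarwal14}, and our count-based bonus is in the spirit of R-max \citep{brafman02}.

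\section{Duels, policies and the von Neumann winner}

On each round $t$, Nature draws a pair $(x_t,P_t)$ independently from an unknown distribution $\mathcal D$. Here $x_t$ is a context, and $P_t\in[-1,1]^{K\times K}$ is a skew-symmetric preference matrix. The learner sees $x_t$ and chooses actions $a_t,b_t\in[K]=\{1,\dots,K\}$. It then observes an outcome $r_t\in\{-1,+1\}$ whose conditional mean is $P_t(a_t,b_t)$. We write $\bar P_x=\E[P\mid x]$, and $\E_x$ denotes expectation over a fresh context with everything else held fixed. Throughout, $K\ge2$, $N=|\Pi|\ge2$, $0<\delta\le1/2$, all functions are measurable, and $O(\cdot)$ hides only absolute constants.

A \emph{rule} $Q$ assigns to each context a distribution $Q(\cdot|x)$ over actions. We identify a policy $\pi$ with the rule $\ind{\pi(x)=a}$, and a distribution over policies with the corresponding average of rules. The expected outcome of a duel between two rules is the bilinear form
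\[
M(Q,Q')=\E_x\sum_{a,b}Q(a|x)\,\bar P_x(a,b)\,Q'(b|x).
\]
Skew-symmetry gives $M(Q,Q)=0$. A distribution $W$ over $\Pi$ is an \emph{$\eps$-approximate von Neumann winner} if $M(\pi,W)\le\eps$ for all $\pi\in\Pi$.

For a positive function $q(a|x)$, not necessarily normalized, we also define
\[
V(q,Q)=\E_x\sum_a\frac{Q(a|x)}{q(a|x)}.
\]
When actions are drawn from $q$, the quantity $V(q,\pi)$ bounds the variance of an importance-weighted estimate for $\pi$.

\section{Learning scenarios and guarantees}
\label{sec:scenarios}

We treat both scenarios of \citet{dudik15}. In \emph{explore-then-exploit}, the learner runs a number of duels and then outputs an approximate winner. In \emph{full-explore-exploit}, it is charged the regret
\begin{equation}\label{eq:regret}
\max_{\pi\in\Pi}\ \frac12\sum_{t=1}^T\bigl[P_t(\pi(x_t),a_t)+P_t(\pi(x_t),b_t)\bigr].
\end{equation}

\xhdr{Classification oracle.}
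Given a list of contexts $y_i$ with cost vectors $c_i\in\R^K$, the oracle returns a policy in $\Pi$ minimizing $\sum_ic_i(\pi(y_i))$. Ties may be broken by any fixed function of the list. All costs that we use are nonnegative.

\xhdr{End-to-end guarantees.}
Our algorithms \SelfPlay and \Epoch are defined in Sections~\ref{sec:selfplay} and~\ref{sec:epochs}. Every context they use comes from a round of play and is counted in the bounds.

\begin{theorem}\label{thm:eps}
Let $\eps\in(0,1]$. With uniform exploration and suitable parameters, \SelfPlay outputs an $\eps$-approximate von Neumann winner with probability at least $1-\delta$. The number of rounds, the number of oracle calls, and the size of the support of the output are all $O\bigl(K\ln(|\Pi|/\delta)/\eps^2\bigr)$.
\end{theorem}

\begin{theorem}[regret]\label{thm:regret}
For every $T$, with probability at least $1-\delta$, the regret of \Epoch is
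\[
O\Bigl(\sqrt{KT\ln(|\Pi|/\delta)}\Bigr).
\]
The algorithm does not need to know $T$, and it makes at most one oracle call per round. Apart from these calls, it performs $O(KT^2)$ arithmetic operations and policy evaluations.
\end{theorem}

For comparison, in the setting of Theorem~\ref{thm:eps} the bounds on oracle calls in \citet{dudik15} are $O(K^6\Psi/\eps^4)$ and $O(K^8/\eps^4)$. The second is smaller than ours only when $\Psi$ exceeds about $K^7/\eps^2$. The statistical rates in both theorems cannot be improved, even with unlimited computation.

\begin{theorem}[lower bound]\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Let $K\ge64$, $N\ge K^3$ and $T\ge K\ln N$. There is a class of at most $N$ policies such that, for every learner, some distribution $\mathcal D$ makes both of the following occur with probability at least $3/4$. The regret after $T$ rounds is at least $c\sqrt{KT\ln N}$. The distribution $W$ output after $T$ rounds, if any, has $\max_\pi M(\pi,W)\ge c\sqrt{K\ln N/T}$.
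\end{theorem}

The three proofs are in Appendices~\ref{app:selfplay}, \ref{app:epochs} and~\ref{app:lower}.

\section{Playing one epoch with \SelfPlay}
\label{sec:selfplay}

The procedure $\SelfPlay(q,\gamma,m)$ takes an exploration rule $q$, a number $\gamma>0$ with $q(a|x)\ge\gamma$ everywhere, and an integer $m\ge1/\gamma$. It lasts $50m$ rounds.

The two actions of a duel have different jobs. The second is chosen by the current leader. The first is drawn from $q$ and measures how other actions fare against that leader. Since the game is symmetric, a single learner playing against itself suffices.

We record losses as vectors in $\R^\Pi$. A unit loss for action $a$ at context $x$, after importance weighting, is
\[
v_{x,a}(\pi)=\frac{\ind{\pi(x)=a}}{q(a|x)},\qquad\text{and we set }v_{x,0}=0.
\]
With $n=48m$, the procedure runs as follows.

\begin{itemize}
\item \emph{Collection rounds.} For $n+m$ rounds, draw both actions from $q$ and discard the outcomes. Call the contexts $z_1,\dots,z_n$ (the \emph{pool}) and $z'_1,\dots,z'_m$.
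\item Let $\Qh_0=0$ and $\displaystyle\theta_1(\pi)=\frac{\gamma}{512}\sum_{i=1}^m\frac1{q(\pi(z'_i)|z'_i)}$.
\item \emph{Learning rounds.} For $t=1,\dots,m$:
\begin{itemize}
\item Independently for each $j\in[n]$, let $\zeta_j=0$ with probability $3/4$, and otherwise draw $\zeta_j\sim q(\cdot|z_j)$. These draws are fresh in every round.
\item Call the oracle to get a minimizer $\pi_t$ of $\theta_t+\sum_jv_{z_j,\zeta_j}$.
\item Observe $x_t$, play $a_t\sim q(\cdot|x_t)$ against $b_t=\pi_t(x_t)$, and observe $r_t$.
\item Draw $\ell_t\in\{0,1\}$ with mean $\frac12-\frac18\bigl(r_t+h_t(x_t,a_t)\bigr)$, where
\[
h_t(x,a)=\beta_t(x,a)-\frac{\gamma}{32\,q(a|x)},\qquad
\beta_t(x,a)=\frac{\gamma}{q(a|x)}\,\ind{\Qh_{t-1}(a|x)<32\,q(a|x)}.
\]
\item Let $\theta_{t+1}=\theta_t+\ell_tv_{x_t,a_t}$ and $\Qh_t=\Qh_{t-1}+\pi_t/m$.
\end{itemize}
\item Output $\Qh_m$, the uniform mixture of $\pi_1,\dots,\pi_m$.
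\end{itemize}

The list sent to the oracle contains the terms of $\theta_t$, followed by the perturbation terms with $\zeta_j\ne0$, in order. Note that $|h_t|\le\gamma/q\le1$, so the mean of $\ell_t$ lies in $[1/4,3/4]$.

The bonus $\beta_t$ favors an action until the leaders have covered it well. The negative term in $h_t$ and the initial vector $\theta_1$ discourage policies whose estimates have high variance. The effect is that the output either beats a given policy or covers it.

\begin{proposition}\label{prop:epoch}
There is an absolute constant $C\ge1$ with the following property. Fix $\tau\in\{0,\dots,m\}$ and $L\ge\ln(7N)$. With probability at least $1-7Ne^{-L}$, every $\pi\in\Pi$ satisfies
\[
M(\pi,\Qh_\tau)+\frac{\tau}{m}\,\gamma\,V(q+\Qh_\tau,\pi)\ \le\ \frac\gamma8\,V(q,\pi)+C\Bigl(K\gamma+\frac{L}{\gamma m}\Bigr).
\]
\end{proposition}

The proof, in Appendix~\ref{app:selfplay}, is a potential argument built on the two lemmas of the next section.

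\section{Reusing the pool}
\label{sec:pool}

\xhdr{Instability.}
For $y\in\R^\Pi$, let $F(y)=\min_\pi y(\pi)$ and define
\[
u_y(a|x)=q(a|x)\bigl[F(y+v_{x,a})-F(y)\bigr],\qquad s_y(x)=1-\sum_au_y(a|x).
\]
If $\pi$ is any minimizer of $y$, then $F(y)\le F(y+v_{x,a})\le F(y)+v_{x,a}(\pi)$. Hence
\begin{equation}\label{eq:u}
0\le u_y(a|x)\le\ind{\pi(x)=a},\qquad 0\le s_y(x)\le1.
\end{equation}
We call $s_y(x)$ the \emph{instability} at $x$. It vanishes when the leader survives one more loss on its own action at $x$.

\xhdr{Half-samples.}
For the analysis, we generate the perturbation in two stages. Let $I$ be a uniformly random subset of $[n]$. Independently for each $j$, let $\eta_j$ equal $0$ with probability $1/2$ and $a$ with probability $q(a|z_j)/2$. Then $\zeta_j=\eta_j\ind{j\in I}$ has the law used by the algorithm.

Fix the pool and a vector $\theta$, given as a list of costs, and put $Y_I=\theta+\sum_{j\in I}v_{z_j,\eta_j}$. Averaging over $\eta$ only, let
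\[
Q^I=\E_\eta[\text{oracle's minimizer of }Y_I],\qquad U^I=\E_\eta\,u_{Y_I},\qquad s^I=\E_\eta\,s_{Y_I}.
\]
For a given $\theta$, these depend on the pool only through $(z_j)_{j\in I}$. By \eqref{eq:u},
\begin{equation}\label{eq:QU}
0\le U^I\le Q^I,\qquad \|Q^I(\cdot|x)-U^I(\cdot|x)\|_1=s^I(x).
\end{equation}
Let $I'$ be an independent copy of $I$, and let $\Out=[n]\setminus(I\cup I')$. Our central quantity is the \emph{defect}
\[
d^{I,I'}(x)=\tfrac12\,s^I(x)+\tfrac18\,\|Q^I(\cdot|x)-Q^{I'}(\cdot|x)\|_1^2\ \in[0,1].
\]
Its first term controls the regret of the leader. Its second term measures how much the leader's behavior depends on which half of the pool was used.

The first lemma says that the defect is small on the left-out points. It holds for every pool and every $\theta$. Write $\Vh(Q)=\sum_{j\le n}\sum_aQ(a|z_j)/q(a|z_j)$.

\begin{lemma}\label{lem:oob}
For every pool, every $\theta$ and every $\lambda>0$, with $Q=\E_IQ^I$,
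\[
\E_{I,I'}\sum_{j\in\Out}d^{I,I'}(z_j)\ \le\ \frac{2\ln N}{\lambda}+\lambda\Vh(Q).
\]
\end{lemma}

\xhdr{From left-out points to fresh contexts.}
A subscript $t$ will indicate that $\theta=\theta_t$. Define
\[
G_t=\E_{I,I'}\sum_{j\in\Out}d_t^{I,I'}(z_j),\qquad \bar d_t=\E_{I,I'}\E_x\,d_t^{I,I'}(x).
\]
The sets $I,I'$ here are only variables of integration, and are independent of the run of the algorithm.

If $\theta_t$ were independent of the pool, then $G_t$ would be an estimate of roughly $n\bar d_t/4$. In fact $\theta_t$ depends on the pool through the bits $\ell_1,\dots,\ell_{t-1}$. We compare the real process with one in which these bits are generated from a single fixed half-sample. The comparison costs about $\sum_t(\bar d_t+K\gamma)$ in log-likelihood. This involves the very sum we want to bound, and it can be absorbed because the pool is a constant factor longer than the learning phase.

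\begin{lemma}\label{lem:reuse}
Fix $\tau\le m$ and $L\ge1$. With probability at least $1-e^{-L}$,
\[
\sum_{t\le\tau}\bar d_t\ \le\ \frac1m\sum_{t\le\tau}G_t+mK\gamma+3L.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:pool}.

\section{Chaining the epochs with \Epoch}
\label{sec:epochs}

To have low regret, the exploration rule must itself be nearly a von Neumann winner. \Epoch achieves this by mixing the output of each epoch into the exploration rule of the next. Let
\[
\gamma_k=2^{-(k+1)/2}/K,\qquad m_k=2^{k+1}K\Psi.
\]
\begin{itemize}
\item Let $q_1(a|x)=1/K$.
\item For $k=1,2,\dots$:
\begin{itemize}
\item Run $\SelfPlay(q_k,\gamma_k,m_k)$, and call its output $W_k$.
\item Let $q_{k+1}=(1-K\gamma_{k+1})\,\dfrac{q_k+W_k}{2}+\gamma_{k+1}$.
\end{itemize}
\end{itemize}
Each $q_k$ is a rule with $q_k\ge\gamma_k$, and $m_k\gamma_k\ge1$, so the calls are valid. Proposition~\ref{prop:epoch} implies that $\max_\pi[M(\pi,q_k)+\frac{\gamma_k}{8}V(q_k,\pi)]$ is halved in each epoch, up to an additive error of order $K\gamma_k$. In Appendix~\ref{app:epochs} we derive Theorem~\ref{thm:regret} from this recursion.

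\appendix

\section{Analysis of the pool}
\label{app:pool}

\subsection{The defect on left-out points (proof of Lemma~\ref{lem:oob})}

The pool and $\theta$ are fixed in this subsection. Define the centered perturbation
\[
\xi(\pi)=\sum_{j=1}^n\bigl(\ind{\zeta_j\ne0}-v_{z_j,\zeta_j}(\pi)\bigr).
\]
For $a\sim q(\cdot|z)$, the variable $v_{z,a}(\pi)$ has mean $1$ and second moment $w=1/q(\pi(z)|z)$. In particular $\E\,\xi(\pi)=0$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\E\,e^{\lambda(1-v_{z,a}(\pi))}\le e^\lambda(1-\lambda+\lambda^2w/2)\le e^{\lambda^2w/2}.
\]
The final bound is at least $1$, so it also covers the case $\zeta_j=0$. By independence, $\E\,e^{\lambda\xi(\pi)}\le e^{\lambda^2\Vh(\pi)/2}$. Summing over $\pi$ and using Jensen's inequality, we get
\begin{equation}\label{eq:max}
\E\max_\pi\Bigl[\xi(\pi)-\frac\lambda2\Vh(\pi)\Bigr]\le\frac{\ln N}{\lambda}.
\end{equation}

\xhdr{Step 1: the instability.}
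Let $\sigma_j=\E_I[s^I(z_j)\mid j\notin I]$. Put $Y=\theta+\sum_jv_{z_j,\zeta_j}$ and $Y^{-j}=Y-v_{z_j,\zeta_j}$, and let $\hat\pi$ be the oracle's minimizer of $Y$. Then $\E\hat\pi=Q$ and $\sigma_j=\E\,s_{Y^{-j}}(z_j)$. Because $\zeta_j$ is independent of $Y^{-j}$,
\[
\E\bigl[F(Y)-F(Y^{-j})\bigr]=\frac14\,\E\sum_au_{Y^{-j}}(a|z_j)=\frac{1-\sigma_j}{4}.
\]
On the other hand, $F(Y)-F(Y^{-j})\ge Y(\hat\pi)-Y^{-j}(\hat\pi)=v_{z_j,\zeta_j}(\hat\pi)$. We sum over $j$, and use $\PP(\zeta_j\ne0)=1/4$ and \eqref{eq:max}, to obtain
\begin{equation}\label{eq:sigma}
\frac14\sum_j\sigma_j\le\E\,\xi(\hat\pi)\le\frac{\ln N}{\lambda}+\frac\lambda2\Vh(Q).
\end{equation}

\xhdr{Step 2: the effect of one pool point on the others.}
The second difference
\[
F(y+v_{x,a}+v_{z,b})-F(y+v_{x,a})-F(y+v_{z,b})+F(y)
\]
is symmetric in $(x,a)$ and $(z,b)$. Multiply it by $q(a|x)q(b|z)$, sum over $b$, and group the terms in the two possible ways. This gives the identity
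\begin{equation}\label{eq:sym}
\sum_bq(b|z)\bigl[u_{y+v_{z,b}}(a|x)-u_y(a|x)\bigr]=q(a|x)\bigl[s_y(z)-s_{y+v_{x,a}}(z)\bigr].
\end{equation}
Thus the effect of $z$ on the prediction at $x$ equals the effect of $x$ on the instability at $z$. The latter is a single bounded function, so its dependence on all the other points can be bounded at once.

For $p\in\R^K$ let $\|p\|_{(i)}^2=\sum_ap(a)^2/q(a|z_i)$. By Cauchy--Schwarz, $\|p\|_1\le\|p\|_{(i)}$. Fix $j$ and $H\subseteq[n]\setminus\{j\}$, and let $X=s_{Y_H}(z_j)\in[0,1]$. For $i\in H$, put $\phi_i(a)=\E[X\mid\eta_i=a]$ and $J=H\setminus\{i\}$. Apply \eqref{eq:sym} with $y=Y_J$, $x=z_i$ and $z=z_j$, and take expectations:
\[
U^{J\cup\{j\}}(a|z_i)-U^J(a|z_i)=\tfrac12\,q(a|z_i)\bigl(\phi_i(0)-\phi_i(a)\bigr).
\]
Therefore
\[
\bigl\|U^{J\cup\{j\}}(\cdot|z_i)-U^J(\cdot|z_i)\bigr\|_{(i)}^2
=\sum_{a=1}^K\frac12\cdot\frac{q(a|z_i)}{2}\bigl(\phi_i(0)-\phi_i(a)\bigr)^2\le\Var\phi_i(\eta_i).
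\]
For the inequality, write the variance as $\sum_{0\le a<b\le K}\PP(\eta_i=a)\PP(\eta_i=b)(\phi_i(a)-\phi_i(b))^2$ and keep the terms with $a=0$.

The variables $\phi_i(\eta_i)-\E X$ are the projections of $X-\E X$ onto mutually orthogonal subspaces of $L^2$, because the $\eta_i$ are independent. By Bessel's inequality,
\[
\sum_{i\in H}\Var\phi_i(\eta_i)\le\Var X\le\E X=s^H(z_j).
\]
For $i\ne j$, let $e_{ij}=\E_J\|U^{J\cup\{j\}}(\cdot|z_i)-U^J(\cdot|z_i)\|_{(i)}^2$, with $J$ uniform among the subsets of $[n]\setminus\{i,j\}$. Average the last two displays over a uniform $H\subseteq[n]\setminus\{j\}$. Each $i\neq j$ lies in $H$ with probability $1/2$, so
\begin{equation}\label{eq:eij}
\frac12\sum_{i\ne j}e_{ij}\le\sigma_j.
\end{equation}

\xhdr{Step 3: two independent half-samples.}
Given $i\in\Out$, the sets $I$ and $I'$ are independent uniform subsets of $[n]\setminus\{i\}$. The Efron--Stein inequality states that a function $f$ of a uniform subset has
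\[
\Var f\le\frac14\sum_j\E_J\bigl(f(J\cup\{j\})-f(J)\bigr)^2,
\]
where $J$ is uniform among the subsets that omit $j$. We apply it to $I\mapsto U^I(a|z_i)$ for each $a$, and recall that $\E(f(I)-f(I'))^2=2\Var f$. With \eqref{eq:eij}, this yields
\[
\sum_i\E\Bigl[\bigl\|U^I(\cdot|z_i)-U^{I'}(\cdot|z_i)\bigr\|_{(i)}^2\Bigm|i\in\Out\Bigr]\le\frac12\sum_i\sum_{j\ne i}e_{ij}\le\sum_j\sigma_j.
\]
By \eqref{eq:QU}, the triangle inequality and $s^2\le s$,
\[
\|Q^I(\cdot|z_i)-Q^{I'}(\cdot|z_i)\|_1^2\le3\Bigl(s^I(z_i)+s^{I'}(z_i)+\bigl\|U^I(\cdot|z_i)-U^{I'}(\cdot|z_i)\bigr\|_{(i)}^2\Bigr).
\]
Since $\PP(i\in\Out)=1/4$, we conclude that
\[
\E_{I,I'}\sum_{i\in\Out}d^{I,I'}(z_i)\le\frac14\Bigl(\frac12+\frac98\Bigr)\sum_j\sigma_j\le\frac12\sum_j\sigma_j.
\]
The lemma now follows from \eqref{eq:sigma}. \qed

\subsection{The defect on fresh contexts (proof of Lemma~\ref{lem:reuse})}

Let $\F_t$ be the entire history through learning round $t$, so that $\F_0$ contains the collection rounds. Then $Q_t=\E_IQ_t^I$ equals $\E[\pi_t\mid\F_{t-1}]$. Given $\F_{t-1}$, the leader $\pi_t$ is independent of $(x_t,P_t,a_t)$. Hence the probability that $\ell_t=1$, given $\F_{t-1}$, $x_t=x$ and $a_t=a$, is
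\begin{equation}\label{eq:g}
g_t(x,a)=\frac12-\frac18\Bigl(\sum_b\bar P_x(a,b)Q_t(b|x)+h_t(x,a)\Bigr)\in\Bigl[\frac14,\frac34\Bigr].
\end{equation}
In the first two steps below, $I$ and $I'$ are fixed sets.

\xhdr{Step 1: a process that ignores the left-out points.}
Define
\[
g_t^I(x,a)=\frac12-\frac18\sum_b\bar P_x(a,b)Q^I_t(b|x)\in\Bigl[\frac38,\frac58\Bigr].
\]
We have dropped $h_t$, because it depends on the whole pool through the earlier leaders. As a result, $g_t^I$ is determined by $z'=(z'_i)_i$, by $(z_j)_{j\in I}$, and by the triples $(x_i,a_i,\ell_i)$ with $i<t$. Let
\[
\rho_t=\ell_t\,\frac{g_t(x_t,a_t)}{g^I_t(x_t,a_t)}+(1-\ell_t)\,\frac{1-g_t(x_t,a_t)}{1-g^I_t(x_t,a_t)},\qquad\Lambda=\prod_{t\le\tau}\rho_t.
\]
Since $\E[1/\rho_t\mid\F_{t-1},x_t,a_t]=1$, the density $1/\Lambda$ defines a probability measure $\PP^I$.

Under $\PP^I$ the collection rounds have their original law. Given $\F_{t-1}$, for $t\le\tau$, the context $x_t$ is fresh, $a_t\sim q(\cdot|x_t)$, and $\ell_t$ has mean $g_t^I(x_t,a_t)$. This conditional law is a function of $z'$, $(z_j)_{j\in I}$ and the earlier triples. By induction on $t$, under $\PP^I$ the contexts $(z_j)_{j\in\Out}$ are i.i.d.\ and independent of
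\[
\bigl(z',\ (z_j)_{j\in I\cup I'},\ (x_t,a_t,\ell_t)_{t\le\tau}\bigr).
\]
These variables determine the function $f=\frac1m\sum_{t\le\tau}d_t^{I,I'}$, which takes values in $[0,1]$. Put
\[
A^{I,I'}=\sum_{j\in\Out}\Bigl(\frac12\E_xf(x)-f(z_j)\Bigr).
\]
As $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_xe^{-f(x)}\le e^{-\E_xf(x)/2}$. So $e^{A^{I,I'}}$ has mean at most $1$ under $\PP^I$. In terms of the real process,
\begin{equation}\label{eq:holdout}
\E\bigl[e^{A^{I,I'}}/\Lambda\bigr]\le1.
\end{equation}

\xhdr{Step 2: returning to the real process.}
A direct calculation gives $\E[\rho_t\mid\F_{t-1}]=1+\chi_t^I$, where
\[
\chi_t^I=\E_x\sum_aq(a|x)\,\frac{(g_t(x,a)-g_t^I(x,a))^2}{g_t^I(x,a)(1-g_t^I(x,a))}.
\]
This quantity is $\F_{t-1}$-measurable, so $\E[\Lambda\exp(-\sum_{t\le\tau}\chi_t^I)]\le1$. With \eqref{eq:holdout} and Cauchy--Schwarz,
\[
\E\exp\Bigl(\frac12\Bigl[A^{I,I'}-\sum_{t\le\tau}\chi_t^I\Bigr]\Bigr)\le1.
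\]

\xhdr{Step 3: averaging over half-samples.}
Average the last inequality over $I,I'$, and move the average into the exponent by Jensen's inequality. By Markov's inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:both}
\E_{I,I'}A^{I,I'}\le\sum_{t\le\tau}\E_I\chi_t^I+2L.
\end{equation}

We bound the right side first. We have $g^I_t(1-g^I_t)\ge15/64$ and
\[
(g_t(x,a)-g^I_t(x,a))^2\le\frac2{64}\Bigl(\|Q_t(\cdot|x)-Q_t^I(\cdot|x)\|_1^2+h_t(x,a)^2\Bigr).
\]
Also $\sum_aq(a|x)h_t(x,a)^2\le\sum_a\gamma^2/q(a|x)\le K\gamma$. Since $Q_t=\E_{I'}Q_t^{I'}$, convexity gives $\E_I\E_x\|Q_t(\cdot|x)-Q^I_t(\cdot|x)\|_1^2\le8\bar d_t$. Hence
\[
\E_I\chi^I_t\le\tfrac2{15}(8\bar d_t+K\gamma)\le2\bar d_t+K\gamma.
\]

For the left side, $|\Out|$ is binomial with mean $n/4$ and variance $3n/16$. The inequality $(y-b)_+\le y^2/(4b)$, with $y=n/4-|\Out|$ and $b=n/8$, gives $\E(n/8-|\Out|)_+\le3/8$. Because $0\le f\le1$, we have $|\Out|\,\E_xf\ge\frac n8\E_xf-(\frac n8-|\Out|)_+$. Using $n=48m$, we obtain
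\[
\E_{I,I'}A^{I,I'}\ge3\sum_{t\le\tau}\bar d_t-1-\frac1m\sum_{t\le\tau}G_t.
\]
Substituting both bounds into \eqref{eq:both} and subtracting $2\sum_t\bar d_t$ proves the lemma. \qed

\section{Analysis of \SelfPlay (proofs of Proposition~\ref{prop:epoch} and Theorem~\ref{thm:eps})}
\label{app:selfplay}

We use two standard martingale bounds. Let $X_t\ge0$ be a finite adapted sequence with conditional means $\mu_t$, and with conditional second moments bounded by predictable quantities $w_t$. For fixed $\alpha>0$, each of the following holds with probability at least $1-e^{-L}$:
\begin{align}
\sum_tX_t&\ge\sum_t\Bigl(\mu_t-\frac\alpha2w_t\Bigr)-\frac L\alpha,\label{eq:low}\\
\sum_tX_t&\le\sum_t(\mu_t+\alpha w_t)+\frac L\alpha\qquad\text{(provided $\alpha X_t\le1$ for all $t$).}\label{eq:up}
\end{align}
They follow from Markov's inequality for the exponential supermartingales given by $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and by $e^y\le1+y+y^2$ for $y\le1$.

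\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
The case $\tau=0$ is trivial. Sums over $t$ run from $1$ to $\tau$. We abbreviate
\[
V(Q)=V(q,Q),\quad\langle f,Q\rangle=\E_x\sum_af(x,a)Q(a|x),\quad\lambda=2^{-16}\gamma,\quad R=mK\gamma+L/\gamma.
\]
With the pool held fixed, define the potential
\[
\Phi(\theta)=\E_\zeta\min_\pi\bigl[\theta(\pi)-\xi(\pi)\bigr].
\]
Since $\E_\zeta\xi(\pi)=0$, we have $\Phi(\theta)\le\theta(\pi)$ for all $\pi$. We will bound $\Phi(\theta_{\tau+1})$ from below and $\theta_{\tau+1}(\pi)$ from above.

\xhdr{Step 1: the initial potential.}
For a fresh context $z$, the variable $1/q(\pi(z)|z)$ is at most $1/\gamma$, has mean $V(\pi)$, and has second moment at most $V(\pi)/\gamma$. Apply \eqref{eq:low} and \eqref{eq:up} with $\alpha=\gamma$. Except with probability $3Ne^{-L}$, for all $\pi$,
\begin{equation}\label{eq:init}
\Vh(\pi)\le96mV(\pi)+\frac L\gamma,\qquad
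\frac{\gamma m}{1024}V(\pi)-L\le\theta_1(\pi)\le\frac{\gamma m}{256}V(\pi)+L.
\end{equation}
As $48\lambda\le\gamma/1024$, it follows that $\theta_1(\pi)-\frac\lambda2\Vh(\pi)\ge-2L$. By \eqref{eq:max}, $\Phi(\theta_1)\ge-2L-L/\lambda\ge-O(R)$.

\xhdr{Step 2: the total instability.}
Let $\bar s_t=\E_I\E_xs^I_t(x)$, so that $\bar s_t\le2\bar d_t$. The first bound of \eqref{eq:init} extends to mixtures by linearity. Lemma~\ref{lem:oob} therefore gives $G_t\le96\lambda mV(Q_t)+O(R)$. By Lemma~\ref{lem:reuse}, except with probability $e^{-L}$,
\begin{equation}\label{eq:s}
\sum_t\bar s_t\le192\lambda\sum_tV(Q_t)+O(R).
\end{equation}

\xhdr{Step 3: the total bonus.}
Fix $(x,a)$. At most $32mq(a|x)+1$ rounds have both $\pi_t(x)=a$ and $\Qh_{t-1}(a|x)<32q(a|x)$. Hence, on every run,
\[
\sum_t\langle\beta_t,\pi_t\rangle\le\E_x\sum_a\frac{\gamma}{q(a|x)}\bigl(32mq(a|x)+1\bigr)\le32mK\gamma+K\le33mK\gamma.
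\]
The variable $\langle\beta_t,\pi_t\rangle$ lies in $[0,1]$ and has conditional mean $\langle\beta_t,Q_t\rangle$. By \eqref{eq:low} with $\alpha=1$, except with probability $e^{-L}$,
\begin{equation}\label{eq:bonus}
\sum_t\langle\beta_t,Q_t\rangle\le66mK\gamma+2L=O(R).
\end{equation}

\xhdr{Step 4: growth of the potential.}
Let $U_t=\E_IU_t^I$. The vectors $-\xi$ and $\sum_jv_{z_j,\zeta_j}$ differ by a constant that does not depend on the policy. Since $\ell_t\in\{0,1\}$,
\[
\Phi(\theta_{t+1})-\Phi(\theta_t)=\ell_t\,\frac{U_t(a_t|x_t)}{q(a_t|x_t)}\ \ge0.
\]
The conditional second moment of this increment is at most $V(Q_t)$, because $U_t^2\le U_t\le Q_t$. By \eqref{eq:QU}, \eqref{eq:g} and $M(Q_t,Q_t)=0$, its conditional mean is
\[
\langle g_t,U_t\rangle\ge\langle g_t,Q_t\rangle-\bar s_t=\frac12-\frac18\langle\beta_t,Q_t\rangle+\frac{\gamma}{256}V(Q_t)-\bar s_t.
\]
Apply \eqref{eq:low} with $\alpha=\lambda$, and then use Step~1, \eqref{eq:s} and \eqref{eq:bonus}. Except with further probability $e^{-L}$,
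\begin{equation}\label{eq:Phi}
\Phi(\theta_{\tau+1})\ge\frac\tau2+\Bigl(\frac\gamma{256}-192\lambda-\frac\lambda2\Bigr)\sum_tV(Q_t)-O(R)\ge\frac\tau2-O(R),
\end{equation}
where the last step uses $\gamma/256=256\lambda$.

\xhdr{Step 5: the comparator.}
The variable $\ell_tv_{x_t,a_t}(\pi)$ lies in $[0,1/\gamma]$. Its conditional mean is $\frac12-\frac18(M(\pi,Q_t)+\langle h_t,\pi\rangle)$, and its conditional second moment is at most $V(\pi)$. Apply \eqref{eq:up} with $\alpha=\lambda$, together with \eqref{eq:init}. Except with further probability $Ne^{-L}$, for all $\pi$,
\[
\theta_{\tau+1}(\pi)\le\frac\tau2-\frac18\sum_t\bigl(M(\pi,Q_t)+\langle h_t,\pi\rangle\bigr)+\Bigl(\frac\gamma{256}+\lambda\Bigr)mV(\pi)+O(R).
\]
Comparing with \eqref{eq:Phi}, we find
\begin{equation}\label{eq:comp}
\sum_t\bigl(M(\pi,Q_t)+\langle h_t,\pi\rangle\bigr)\le\frac{\gamma m}{16}V(\pi)+O(R).
\end{equation}

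For $t\le\tau$ we claim that, pointwise,
\[
h_t\ge\frac{\gamma}{q+\Qh_\tau}-\frac{\gamma}{16q}.
\]
Where $\beta_t=\gamma/q$ this is clear. Elsewhere $\Qh_\tau\ge\Qh_{t-1}\ge32q$, so the right side is at most $\gamma/(33q)-\gamma/(16q)\le-\gamma/(32q)=h_t$. It follows that
\[
\sum_t\langle h_t,\pi\rangle\ge\tau\gamma V(q+\Qh_\tau,\pi)-\frac{\gamma m}{16}V(\pi).
\]
Finally, by the Azuma--Hoeffding inequality, except with probability $Ne^{-L}$, for all $\pi$,
\[
mM(\pi,\Qh_\tau)=\sum_tM(\pi,\pi_t)\le\sum_tM(\pi,Q_t)+\sqrt{2mL},
\]
and $\sqrt{2mL}\le m\gamma+L/\gamma\le R$. Insert the last two displays into \eqref{eq:comp} and divide by $m$. The failure probabilities add up to $(5N+3)e^{-L}\le7Ne^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Take $q=1/K$, $\gamma=\eps/(3CK)$, $L=\ln(7N/\delta)$ and $m=\lceil L/(K\gamma^2)\rceil$. Then $q\ge\gamma$, $m\gamma\ge1$, and $V(q,\pi)=K$ for all $\pi$. By Proposition~\ref{prop:epoch} with $\tau=m$, with probability at least $1-\delta$,
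\[
M(\pi,\Qh_m)\le K\gamma/8+2CK\gamma\le\eps\qquad\text{for all }\pi\in\Pi.
\]
The procedure uses $50m$ rounds and $m$ oracle calls, and $m=O(K\ln(N/\delta)/\eps^2)$.
\end{proof}

\section{Analysis of \Epoch (proof of Theorem~\ref{thm:regret})}
\label{app:epochs}

The parameters satisfy
\[
K\gamma_k\le\frac12,\qquad\frac{\Psi}{\gamma_km_k}=K\gamma_k,\qquad m_kK\gamma_k=\sqrt{Km_k\Psi}.
\]
Let $k^*$ be the epoch that contains round $T$. If $k^*=1$, then $T\le200K\Psi$, and the regret is at most $T\le\sqrt{200KT\Psi}$. So assume $k^*\ge2$, in which case $m_{k^*}\le T$.

Among the first $T$ rounds, let $T_k\le50m_k$ belong to epoch $k$, and let $\tau_k$ of these be learning rounds. These numbers are deterministic, and $\tau_k=m_k$ for $k<k^*$. Put $w_k=k^*-k+1$.

Apply Proposition~\ref{prop:epoch} to each epoch $k\le k^*$, conditionally on the earlier epochs, with $\tau=\tau_k$ and $L=\Psi+3w_k\le4w_k\Psi$. (The parameter $L$ appears only in the analysis.) The total failure probability is at most $7\delta/(e^3-1)\le\delta/2$. The additive error in epoch $k$ is at most
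\[
\eps_k=5Cw_kK\gamma_k.
\]
We work on the event that all these applications succeed.

\xhdr{The exploration rules.}
Let $Z_k$ be the positive part of $\max_\pi[M(\pi,q_k)+\frac{\gamma_k}8V(q_k,\pi)]$. Then $Z_1\le17/16\le\eps_1$. For $k<k^*$, the definition of $q_{k+1}$ gives $q_{k+1}\ge(q_k+W_k)/4$ and
\[
M(\pi,q_{k+1})\le\tfrac12M(\pi,q_k)+\tfrac12M(\pi,W_k)+2K\gamma_k.
\]
Consequently, by Proposition~\ref{prop:epoch},
\begin{align*}
M(\pi,q_{k+1})+\frac{\gamma_{k+1}}8V(q_{k+1},\pi)
&\le\frac12\Bigl[M(\pi,q_k)+M(\pi,W_k)+\gamma_kV(q_k+W_k,\pi)\Bigr]+2K\gamma_k\\
&\le\frac12\Bigl[M(\pi,q_k)+\frac{\gamma_k}8V(q_k,\pi)+\eps_k\Bigr]+2K\gamma_k.
\end{align*}
Thus $Z_{k+1}\le Z_k/2+\eps_k$, or equivalently $m_{k+1}Z_{k+1}\le m_kZ_k+2m_k\eps_k$. By induction,
\begin{equation}\label{eq:Z}
m_kZ_k\le3\sum_{j\le k}m_j\eps_j.
\end{equation}

\xhdr{The regret.}
Fix $\pi$. Consider the conditional mean of $P_t(\pi(x_t),a_t)+P_t(\pi(x_t),b_t)$ given the past and, in a learning round, given the current leader. Over epoch $k$ these means add up to
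\[
S_k(\pi)=(2T_k-\tau_k)\,M(\pi,q_k)+m_k\,M(\pi,\Qh_{\tau_k}),
\]
where $\Qh_{\tau_k}$ refers to that epoch. If $\tau_k=0$, then $S_k(\pi)\le100m_kZ_k$. Otherwise $2T_k-\tau_k\ge m_k$, and
\[
S_k(\pi)\le(2T_k-\tau_k)\Bigl(Z_k-\frac{\gamma_k}8V(q_k,\pi)\Bigr)+m_k\Bigl(\frac{\gamma_k}8V(q_k,\pi)+\eps_k\Bigr)\le100m_kZ_k+m_k\eps_k.
\]
By \eqref{eq:Z} and $m_j=2^{1-w_j}m_{k^*}$,
\[
\sum_{k\le k^*}S_k(\pi)\le301\sum_{j\le k^*}w_jm_j\eps_j
\le1505\,C\sqrt{Km_{k^*}\Psi}\,\sum_{w\ge1}w^2\,2^{(1-w)/2}=O(\sqrt{KT\Psi}).
\]
By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, the expression maximized in \eqref{eq:regret} is at most $\frac12\sum_kS_k(\pi)+\sqrt{2T\ln(2N/\delta)}$ for every $\pi$. This proves the regret bound.

\xhdr{Computation.}
Only learning rounds call the oracle, once each, on a list of at most $T$ contexts. The rule $q_k$ is a mixture of the uniform rule and at most $T$ stored policies, and $\Qh_t$ involves at most $T$ policies. Both can be evaluated at a new context with $O(T+K)$ operations, and the values of $q_k$ are stored with the context. Building an oracle query then takes $O(KT)$ operations. The total is $O(KT^2)$. \qed

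\section{The lower bound (proof of Theorem~\ref{thm:lower})}
\label{app:lower}

We split the actions into pairs and hide one slightly better policy among many random ones. Constructions of this kind were used for bandits with expert advice by \citet{ito24}, for a restricted learner, and by \citet{chase25}, with an adaptive adversary. We need i.i.d.\ data and an unrestricted learner. For $N\ge K^3$, a second-moment argument suffices.

\xhdr{The instances.}
Let $k=\lfloor K/2\rfloor\ge32$ and $w=\lfloor N/k\rfloor$, so that $w\ge N^{2/3}\ge k^2$. Put
\[
\Delta=\frac1{16}\sqrt{\frac{k\ln w}{T}}\le\frac1{16},\qquad B=\frac{16T}{k}\le\frac T2.
\]
Pair $i\in[k]$ consists of the actions $(i,+1)$ and $(i,-1)$. If $K$ is odd, one action is left over. The context is a uniform element of $\{-1,+1\}^{k\times w}$, and the policies are $\pi_{ij}(x)=(i,x_{ij})$ for $i\in[k]$ and $j\in[w]$.

In instance $(i,j)$, action $(i,\sigma)$ has utility $\mu_x(i,\sigma)=\Delta\sigma x_{ij}$, all other actions have utility $0$, and $P(a,b)=(\mu_x(a)-\mu_x(b))/2$. Let $\PP_{ij}$ be the law of the interaction in this instance. Let $\PP_0$ be its law when $P=0$.

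Say that a duel \emph{touches} pair $i$ if at least one of its actions belongs to that pair. Let $E_i$ be the event that at most $B$ duels touch pair $i$ and that the output $W$, if any, gives weight at most $1/2$ to $\{\pi_{ij}:j\in[w]\}$.

In instance $(i,j)$, the entry $P(\pi_{ij}(x),a)$ is nonnegative for all $a$, and it equals $\Delta/2$ for $a$ outside pair $i$. So on $E_i$ the regret is at least $\Delta T/4$, and $M(\pi_{ij},W)\ge\Delta/4$. These have the orders claimed in the theorem. It remains to find $(i,j)$ with $\PP_{ij}(E_i)\ge3/4$.

\xhdr{Comparison with $\PP_0$.}
On every run, at most $2T/B=k/8$ pairs are touched more than $B$ times, and at most one pair gets weight above $1/2$. So we can fix $i$ with $\PP_0(E_i)\ge1-\frac18-\frac1{32}=\frac{27}{32}$.

In instance $(i,j)$ the mean outcome of round $t$ is $c_t\,(x_t)_{ij}$. Here $c_t\in[-\Delta,\Delta]$ is determined by $(a_t,b_t)$, does not depend on $j$, and vanishes unless the duel touches pair $i$. Let $c'_t=c_t$ if at most $B$ of the first $t$ duels touch pair $i$, and let $c'_t=0$ otherwise. Define
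\[
\Lambda_{j,t}=\prod_{s\le t}\bigl(1+r_sc'_s\,(x_s)_{ij}\bigr),\qquad\bar\Lambda_t=\frac1w\sum_j\Lambda_{j,t}.
\]
On $E_i$, the variable $\Lambda_{j,T}$ is the likelihood ratio of $\PP_{ij}$ to $\PP_0$.

Under $\PP_0$, each $r_t$ is a fair sign independent of everything before it. Hence $\Lambda_{j,t}$ and $\Lambda_{j,t}^2/\prod_{s\le t}(1+(c'_s)^2)$ are martingales with mean $1$. It follows that $\E_0\Lambda_{j,t}^2\le e^{B\Delta^2}=w^{1/16}$. The signs $(x_t)_{ij}$ are independent of each other and of the past, so
\[
\E_0(\bar\Lambda_t-\bar\Lambda_{t-1})^2\le\Delta^2\,\E_0\Bigl(\frac1w\sum_j\Lambda_{j,t-1}(x_t)_{ij}\Bigr)^2\le\Delta^2w^{-15/16}.
\]
Summing over $t$, and using $k\le\sqrt w$ and $\ln w\le w^{7/16}$, we get
\[
\E_0(\bar\Lambda_T-1)^2\le\frac{k\ln w}{256\,w^{15/16}}\le\frac1{256}.
\]
Therefore
\[
\frac1w\sum_j\PP_{ij}(E_i)=\E_0\bigl[\bar\Lambda_T\ind{E_i}\bigr]\ge\frac{27}{32}-\frac1{16}>\frac34,
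\]
and some $j$ has the required property. \qed

\end{document}
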